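# Run-Length Constellations for the Binary Deletion Channel: Discreteness of the Laws That Maximize the Drinea–Mitzenmacher Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Drinea–Mitzenmacher functional assigns an achievable rate for the binary deletion channel to every law of independent run lengths. Numerical searches suggest that, at large deletion probability $d$, its maximizers resemble pulse-amplitude constellations. We prove that they are constellations. For $d\ge1/2$ a maximizer over all laws with finite mean exists. With absolute constants $c$ and $C$, every maximizer uses no run shorter than $c/(1-d)$, uses at most $CA^4$ of the lengths up to $A/(1-d)$ for each $A\ge1$, and has entropy at most $C$. As $d\to1$, rescaled maximizers converge along subsequences to discrete laws with at least two atoms. The observed spacing of about two standard deviations cannot continue indefinitely: a limit law either has finitely many atoms, or its normalized gaps are not confined between two positive constants. These results concern the functional. For the true information rate we prove a weaker statement: for $d\ge1/2$, some law with $O(\log^3(1/\varepsilon))$ run lengths comes within $\varepsilon$ of any given run-length law with finite mean.

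## I. Introduction

Channels that lose synchronization are poorly understood even when they add no other noise. The binary deletion channel removes each input bit independently with probability $d$ and delivers the remaining bits in order, with no record of where the removals took place. Dobrushin [1] proved that its capacity is

$$C(d)=\lim_{n\to\infty}\frac1n\max_{p_{X^n}}\mathrm I(X^n;Y).$$

This formula says little about the value of $C(d)$ or about the inputs that approach it.

For small $d$, Kanoria and Montanari [2] found a nearly optimal input by perturbing the uniform one. For large $d$, the main constructive tool is the rate $\mathcal R_{\rm DM}(P,d)$ of Drinea and Mitzenmacher (DM) [3], achieved by inputs whose run lengths are independent with law $P$. Combined with a reduction to the Poisson repeat channel, this approach gives $C(d)>0.1185(1-d)$ bits [4], which Rubinstein and Con [5] raised to $0.1221(1-d)$ with a nongeometric law. Kirsch and Drinea [6] showed that $\mathcal R_{\rm DM}(P,d)$ is at most the information rate of the same input, and Venkataramanan, Tatikonda, and Ramchandran (VTR) [7] gave a second functional. Recent work includes the enclosure of $C(d)$ by Papailiopoulos [8] and the upper bound of $(1-d)/4$ bits for $d\ge0.65$ by Soysal [9]. Aghajan and Duman [10] proved that the normalized deletion and Poisson repeat capacities have the same limit.

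Khodaiemehr, Feng, and Duman [11] maximized both functionals numerically over a free law $P$. For $d\ge0.5$ the laws they found for the DM functional concentrate on a few clusters, with survivor counts between $1.64$ and $2.86$ standard deviations apart. They asked whether maximizers exist and have geometric tails [11, Sec. VII-B], and posed four questions about the clusters [11, Sec. VII-C]. Do short runs disappear as $d\to1$? Are maximizers eventually multimodal? Is the normalized spacing asymptotically constant? Is there a description by optimality conditions on finitely many active lengths?

For memoryless channels, discreteness of optimal inputs goes back to Smith [12], who continued the optimality condition analytically. The Poisson channel was treated by Shamai [13] and by Cheraghchi and Ribeiro [14]. Dytso, Yagli, Poor, and Shamai [15] bounded numbers of mass points by zero counting and variation diminution. We use all of these ideas, but the theorems do not apply here. Deleted runs merge their neighbours, so the output law is nonlinear in $P$ and the functional is not concave. Moreover, run lengths are integers to begin with, so discreteness has content only if it is uniform in $d$.

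We make three contributions.

1. *Constellations.* For $d\ge1/2$, maximizers of the DM functional exist, have geometric tails, give no mass to lengths below $c/(1-d)$, and use at most $CA^4$ lengths up to $A/(1-d)$ for $A\ge1$ (Theorem 1). Their entropy stays bounded, whereas that of a geometric law on the same scale diverges. For $d$ near $1$ they are multimodal (Theorem 2).
2. *Spacing.* A limit of rescaled maximizers as $d\to1$ has finitely many atoms unless it satisfies an explicit identity. If it has infinitely many, its normalized gaps cannot stay between two positive constants (Theorem 3).
3. *Optimal decoding.* For $d\ge1/2$, the true information rate of any run-length law with finite mean is matched to within $\varepsilon$ by a law with $O(\log^3(1/\varepsilon))$ run lengths (Theorem 4).

Theorems 1–3 are about the DM functional, not the VTR functional or the capacity-achieving input. The constants are not evaluated, and no new numerical bound on $C(d)$ is claimed.

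Section II sets up the model. Section III treats maximizers at fixed $d$, Section IV the limit $d\to1$, and Section V optimal decoding. Section VI lists open problems, and Section VII concludes.

## II. Model and Renewal Inputs

Information is measured in nats, and $h$ is the binary entropy function. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. For a positive integer variable $K$ we use the standard bounds

$$\mathrm H(K)\le\min\Big\{\ln(e\,\mathbb EK),\ \ \mathbb EK\ln2,\ \ \tfrac12\ln\big(2\pi e(\operatorname{Var}K+\tfrac1{12})\big)\Big\}.\tag{1}$$

Entropy is continuous on any set of such laws with bounded means.

### A. Durations

Let $1/2\le d<1$, $\bar d=1-d$, and $\tau=-\ln d$, so that $\bar d\le\tau\le2\bar d$. A run of $\ell$ bits has *duration* $t=\tau\ell$, a point of $\mathbb T_\tau=\{\tau,2\tau,\dots\}$. Its number of survivors $N_t$ has the binomial law

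$$\beta_t(k)=e^{-t}\frac{\theta^k}{k!}\prod_{j=0}^{k-1}(t-j\tau),\qquad\theta=\frac{e^\tau-1}{\tau}.\tag{2}$$

We also allow $\tau=0$, with $\mathbb T_0=(0,\infty)$ and $\theta=1$; then $N_t$ is Poisson with mean $t$. For all $0\le\tau\le\ln2$ we have $\beta_t*\beta_{t'}=\beta_{t+t'}$, $t/2\le\mathbb EN_t\le t$, $\operatorname{Var}N_t\le t$, and $\mathbb E(1+\eta)^{N_t}\le e^{\eta t}$ for $\eta\ge0$. Write $\pi_t=1-e^{-t}=\Pr[N_t\ge1]$.

We regard $P$ as a law on $\mathbb T_\tau$ with finite mean. Let $T,T'\sim P$ and $R,R'\sim U$ be independent, where

$$m=\mathbb ET,\qquad D=\mathbb Ee^{-T},\qquad U=(1-D)\sum_{i\ge0}D^iP^{*i}.$$

Let $Z$ be independent of these with law $\pi_zP(dz)/(1-D)$. An output run starts in an input run of duration $Z$ and absorbs further runs of total duration $R$.

For $k\ge1$ put

$$w_k(z,r)=\beta_{z+r}(k)-e^{-z}\beta_r(k),\qquad q_k=\frac{\mathbb E\,w_k(T,R)}{1-D}.$$

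Let $K_{z,r}$ have the law $w_k(z,r)/\pi_z$. It is the sum of $N_z$ conditioned to be positive and an independent $N_r$, so $\mathbb EK_{z,r}\le1+z+r$. The output run length $K=K_{Z,R}$ has law $q$.

Let $\kappa_k=\mathbb E\beta_T(k)/(1-D)$ for $k\ge1$, and let hats denote generating functions. Summing the geometric series in $U$ gives

$$\hat q=\frac{\hat\kappa}{1+D-D\hat\kappa},\qquad\mathbb EK=\frac{1+D}{1-D}\,\mathbb EN_T.\tag{3}$$

### B. The functional

For $\tau>0$ and finite support, the DM bound [3], in the form of [11, Thm. 1 and Lemma 3], is

$$C(d)\ge\mathcal R_{\rm DM}(P,d)=-h(d)+\frac{\bar d}{\mathbb EK}\big(\mathrm H(q)+\Lambda\big),$$

$$\Lambda=\frac1{1-D}\,\mathbb E\sum_kw_k(T,R)\ln\big[w_k(T,R)\,e^{T+R}(d/\bar d)^k\big].$$

We use the same formula for all laws with finite mean. Let $g(k)=-\ln q_k$ and $g(0)=0$, and define

$$\Gamma(z,r)=\sum_{k\ge1}w_k(z,r)\ln\frac{w_k(z,r)}{q_k}-ze^{-z}=\pi_z\big[\mathbb Eg(K_{z,r})-\mathrm H(K_{z,r})\big]-h(e^{-z}),\tag{4}$$

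with $\Gamma(0,r)=0$. For $0\le\tau\le\ln2$ let

$$\mathcal N=\mathbb E\Gamma(T,R)=(1-D)\,\mathrm I(Z,R;K)-\mathbb Eh(e^{-T}),\qquad J_\tau(P)=\frac{\mathcal N}{(1+D)m},\tag{5}$$

and let $\lambda_\tau=\sup_PJ_\tau(P)$.

**Lemma 1 (Information form).** *For $\tau>0$, $\mathcal R_{\rm DM}(P,d)=\tau J_\tau(P)$.*

*Proof.* Expand the logarithm in $\Lambda$. The factor $(d/\bar d)^k$ contributes $\bar d\ln(d/\bar d)$ to the rate, which together with $-h(d)$ equals $-\tau$. Since $\mathbb ER=Dm/(1-D)$,

$$\mathbb E[\pi_T(T+R)]=(1+D)m-\mathbb E[Te^{-T}].$$

By (3), the remaining terms therefore sum to $\tau\big(\mathcal N+(1+D)m\big)/\big((1+D)m\big)$. ∎

**Lemma 2 (Uniform bounds).** *There is an absolute $\lambda_*>0$ such that for every $0\le\tau\le\ln2$ some two-point law has $J_\tau\ge\lambda_*$. If $J_\tau(P)\ge\lambda_*/2$, then*

$$\frac m{1-D},\ \mathbb EZ,\ \mathbb ER\le C,\qquad D\ge c,\qquad0\le g(k+1)\le g(k)+C\quad(k\ge0).$$

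*In particular, $|\Gamma(z,r)|\le C(1+z+r)$.*

*Proof.* Take $P$ uniform on $\{z,2z\}$ with $z\in\mathbb T_\tau\cap[z_0,z_0+1]$. As $z_0\to\infty$, uniformly in $\tau$, both $D$ and $\mathbb Eh(e^{-T})$ vanish, and $K$ determines $Z$ with vanishing error by Chebyshev's inequality. Hence $\mathcal N\ge1/2$ for a fixed $z_0$, which gives $\lambda_*$.

Let $M=m/(1-D)$. By (1), (3), and (5), $J_\tau(P)\le\ln(2eM)/M$. The hypothesis therefore gives $M\le C$. Also $\mathbb EZ,\mathbb ER\le M$ and $D\ge e^{-m}$. Since $\beta_t(1)\ge\pi_te^{-t}$, we have $\kappa_1\ge\mathbb Ee^{-Z}\ge e^{-M}$. By (3), $(1+D)q=\kappa+D\,\kappa*q$. Thus $q_1\ge c$ and $q_{k+1}\ge cq_k$. ∎

**Lemma 3 (Continuity).** *Suppose that either $\tau_n=\tau$ for all $n$, or $\tau_n\to\tau=0$. Let laws $P_n$ on $\mathbb T_{\tau_n}$ with bounded means converge weakly to a law $P$ on $\mathbb T_\tau$. Then $D$ and $\mathcal N$ converge to their values at $P$. Consequently, $\lambda_\tau$ is attained for $\tau>0$.*

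*Proof.* We have $D_n\to D<1$, so $U_n\to U$ weakly with bounded means. By (2), the laws $q$ converge with bounded means, and $\mathrm H(K_{z,r})$ converges whenever $(z,r)$ converges to a point with $z>0$. The bound $\mathrm H(K_{z,r})\le\ln(e(1+z+r))$ gives uniform integrability, so every term of $\mathcal N$ converges.

For $\tau>0$, a maximizing sequence is tight by Lemma 2. The mean cannot increase in a weak limit, so any limit point is a maximizer. ∎

Applying Lemma 3 to truncations of $P$ shows that $\mathcal R_{\rm DM}(P,d)\le C(d)$ for every law with finite mean.

## III. Maximizers of the Drinea–Mitzenmacher Functional

In this section $0\le\tau\le\ln2$, the law $P$ maximizes $J_\tau$, and $\lambda=\lambda_\tau$. Proposition 1 places the support of $P$ among the zeros of a function $\varphi$. Lemmas 4 and 5 show that $\varphi$ is negative near the origin, and Lemma 6 counts its zeros.

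### A. Optimality conditions

For $t\in\mathbb T_\tau\cup\{0\}$ let

$$F_1(t)=\mathbb E\Gamma(t,R),\qquad F_2(t)=\mathbb E\Gamma(T,R+R'+t),\qquad b=\frac{\mathbb EF_2(T)-\mathcal N}{1-D}-\lambda m,$$

$$F(t)=F_1(t)+\frac{D}{1-D}F_2(t)+be^{-t}-\lambda(1+D)t,\qquad\varphi(t)=F(t)-\mathbb EF(T).$$

The terms $h(e^{-T})$ cancel in $b$, and the other terms of $\Gamma$ carry a factor $\pi_T$. Hence $|b|\le C$ by Lemma 2.

**Proposition 1 (First-order conditions).** *We have $\varphi\le0$ on $\mathbb T_\tau$ and $\varphi=0$ on the support of $P$.*

*Proof.* Let $P_\epsilon=(1-\epsilon)P+\epsilon\delta_t$, and keep $\Gamma$ fixed at its value for $P$. Maximality gives

$$\iint\Gamma\,dP_\epsilon\,dU_\epsilon-\lambda(1+D_\epsilon)m_\epsilon\le(1-D_\epsilon)\,\mathrm{KL}(q^\epsilon\|q),\tag{6}$$

and both sides vanish at $\epsilon=0$. With dots for derivatives at $0$,

$$(1-D)\dot U=-\dot DU+U*U*(\dot DP+D\dot P).$$

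To justify the differentiation, note that for $\epsilon\le\epsilon_0$ the measure $D_\epsilon P_\epsilon$ is dominated by $(D+\epsilon_0)(P+\epsilon_0\delta_t)$, whose mass is below one for small $\epsilon_0$. The derivatives of $P_\epsilon\otimes U_\epsilon$ are therefore dominated by one finite measure with a finite first moment. It follows that the left side of (6) has derivative $\varphi(t)$.

The same domination gives $|q_k^\epsilon-q_k|\le\epsilon s_k$ with $\sum ks_k<\infty$. For $x\ge-1$ we have $(1+x)\ln(1+x)-x\le2|x|\ln(1+|x|)$. Hence

$$\mathrm{KL}(q^\epsilon\|q)\le2\epsilon\sum_ks_k\ln(1+\epsilon s_k/q_k)=o(\epsilon)$$

by dominated convergence, since $g(k)\le Ck$. Thus $\varphi(t)\le0$. Finally, $\mathbb E\varphi(T)=0$, and for $\tau=0$ the function $\varphi$ is continuous on $(0,\infty)$. ∎

### B. Short and long runs

A run of duration zero merely joins its two neighbours. The next lemma says that the functional gains nothing by keeping them apart.

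**Lemma 4 (Empty runs).** *$\varphi(0)\le\mathbb E\varphi(T+T')\le0$.*

*Proof.* We have $w_k(z+z',r)=w_k(z,z'+r)+e^{-z}w_k(z',r)$. Since $x\ln x$ is superadditive, the first form in (4) gives

$$\Gamma(z+z',r)\ge\Gamma(z,z'+r)+e^{-z}\Gamma(z',r).$$

With $\mathcal N_1=\mathbb E\Gamma(T,T'+R)$, this yields $\mathbb EF_1(T+T')\ge\mathcal N_1+D\mathcal N$.

Let $B_0=F_2(0)$, $B_1=\mathbb EF_2(T)$, and $B_2=\mathbb EF_2(T+T')$. The identity $U=(1-D)\delta_0+DP*U$ gives

$$B_0=(1-D)\mathcal N+DB_1,\qquad B_1=(1-D)\mathcal N_1+DB_2.$$

Using also $\mathcal N=\lambda(1+D)m$, we obtain

$$\frac{D(B_2-B_0)}{1-D}=(1+D)B_1-\mathcal N_1-D\mathcal N,\qquad(1-D^2)b=(1+D)B_1-2\mathcal N.$$

Therefore

$$\begin{aligned}\mathbb EF(T+T')-F(0)&=\mathbb EF_1(T+T')+\frac{D(B_2-B_0)}{1-D}-(1-D^2)b-2\mathcal N\\&=\mathbb EF_1(T+T')-\mathcal N_1-D\mathcal N\ge0.\end{aligned}$$

The second inequality of the lemma is Proposition 1. ∎

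**Lemma 5 (Gap and tail).** *There is an absolute $\delta\in(0,1/4)$ such that $\varphi(t)\le-t/2$ for all $t\in\mathbb T_\tau$ with $t\le4\delta$. Hence $T>4\delta$ almost surely. Moreover,*

$$\Pr[T\ge t]\le C\sqrt{1+t}\,e^{-\lambda t}\qquad(t\ge0),\tag{7}$$

*and $\mathbb Ee^{\eta T},\ \mathbb Ee^{\eta R}\le C$ for an absolute $\eta\in(0,1)$.*

*Proof.* *Step 1: short runs.* Let $t\le1$. By (4) and Lemma 2, $F_1(t)\le\pi_t(\ln\pi_t+C)$. Adding an independent $N_t$ to $K_{z,r}$ cannot lower its entropy, and it changes its value only with probability $\pi_t$. Hence

$$F_2(t)-F_2(0)\le C\pi_t\,\mathbb E[\pi_T(1+T+R+R')]\le C(1-D)\pi_t.$$

Lemma 4 now gives $\varphi(t)\le F(t)-F(0)\le\pi_t(\ln\pi_t+C)$. This proves the first claim, and with it $1-D\ge c$.

*Step 2: long runs.* Let $t$ be in the support. Then $F(t)=\mathbb EF(T)\ge-C$. Dropping the entropies in (4) and using $g(k+j)\le g(k)+Cj$, we get

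$$\lambda t\le\mathbb Eg(N_t)+C.$$

For $z\in[t,t+1]$ in the support, $\beta_z(k)\ge\beta_t(k)/e$. Thus $q_k\ge\kappa_k/2\ge P([t,t+1])\beta_t(k)/(2e)$, and

$$\lambda t\le-\ln P([t,t+1])+\mathrm H(N_t)+C.$$

By (1), $P([t,t+1])\le C\sqrt{1+t}\,e^{-\lambda t}$. Applying this at the smallest support point of each closed unit interval and summing gives (7). The moment bounds follow from $\lambda\ge\lambda_*$ and $\mathbb Ee^{\eta R}=(1-D)/(1-D\,\mathbb Ee^{\eta T})$. ∎

### C. Counting the active run lengths

**Lemma 6 (Zero count).** *For $A\ge1$, the support of $P$ has at most $CA^4$ points in $(0,A]$. For $\tau=0$ it has at most $CA^2$.*

*Proof.* Let $\varphi^\sharp$ be obtained from $\varphi$ by keeping only the terms $k\le\delta/\tau$ of the sums (4) in $F_1(t)$ and $F_2(t)$. For $\tau=0$ nothing is removed.

*Step 1: truncation error.* Each weight $w$ that occurs satisfies $w\le\beta_a(k)\le e^{\eta a}(1+\eta)^{-k}$, where $a=t+R$ or $a=t+T+R+R'$. Also $w|\ln w|+wg(k)\le Ck\sqrt w$. By Lemma 5,

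$$|\varphi(t)-\varphi^\sharp(t)|\le Ce^{t-c/\tau}\qquad(t\in\mathbb T_\tau).\tag{8}$$

*Step 2: continuation.* Let $\operatorname{Re}t>3\delta/2$ and $k\le\delta/\tau$, and define $\beta$ by (2). Each weight has the form $w=\beta_a(k)(1-x)$, where

$$x=\prod_{j<k}\frac{r-j\tau}{t+r-j\tau}\quad\text{in }F_1,\qquad x=\prod_{j<k}\frac{t+r-j\tau}{z+t+r-j\tau}\quad\text{in }F_2.$$

In the first product $r\in\mathbb T_\tau\cup\{0\}$, so either one numerator vanishes or all are positive. In the second, all numerators have positive real part and $z>0$. Hence $|x|<1$ in both cases.

All factors $a-j\tau$ have real part at least $\delta/2$. Taking principal logarithms factor by factor therefore defines a holomorphic $\ln w$, and

$$|w\ln w|+|w|g(k)\le C|\beta_a(k)|(1+|a|+k)^2.$$

Let $a'$ be the least point of $\mathbb T_\tau$ not below $\operatorname{Re}a+|\operatorname{Im}a|$. Then $|a-j\tau|\le a'-j\tau$, so $|\beta_a(k)|\le2e^{|\operatorname{Im}t|}\beta_{a'}(k)$. Sum over $k$ and average over $T,R,R'$. This shows that $\varphi^\sharp$ is holomorphic on $\operatorname{Re}t>3\delta/2$, with $|\varphi^\sharp(t)|\le Ce^{2|t|}$.

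*Step 3: interpolation.* Assume $\tau\le\tau_0$ and $A^3\tau\le1$, where $\tau_0\le\delta$ is a small absolute constant. Suppose the support contains $n=\lceil C_1A^2\rceil$ points $t_1,\dots,t_n\le A$. Choose $t_0\in\mathbb T_\tau\cap[3\delta,4\delta]$, so that $\varphi(t_0)\le-\delta$. Put

$$x_i=\frac{t_i-2\delta}A-1,\qquad\psi(x)=\varphi^\sharp\big(2\delta+A(1+x)\big),\qquad B(x)=\prod_{i=1}^n\frac{x-x_i}{1-x_ix}.$$

Then $-1+\delta/A\le x_0<x_i<0$ for $i\ge1$. Each factor of $B(x_0)$ has modulus at most $|x_0|$, so $|B(x_0)|\le e^{-n\delta/A}$. On the unit circle, $|B|=1$ and $|\psi|\le e^{CA}$. The residue theorem for $\psi(x)/\big((x-x_0)B(x)\big)$ gives

$$|\psi(x_0)|\le\frac A\delta e^{CA-n\delta/A}+\sum_{i=1}^n\frac{|\psi(x_i)|}{|x_i-x_0|\,|B'(x_i)|}.$$

Fix $C_1$ so that the first term is at most $\delta/4$.

For $\tau=0$ the sum vanishes. For $\tau>0$ the points $x_i$ are $\tau/A$-separated, so by (8) the sum is at most $Cn(A/\tau)^ne^{A-c/\tau}$. Since $n\le C\tau^{-2/3}$, this is below $\delta/4$ when $\tau_0$ is small. But (8) also gives $|\psi(x_0)|\ge3\delta/4$, a contradiction.

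In the remaining cases the trivial count $A/\tau$ is at most $\max(A/\tau_0,A^4)$. ∎

### D. The constellation theorem

**Theorem 1 (Run-length constellations).** *There are absolute constants $c,C>0$ with the following property. For $1/2\le d<1$, the functional $\mathcal R_{\rm DM}(\cdot,d)$ attains its supremum $\mathcal R^*\ge c(1-d)$ over run-length laws with finite mean, and every maximizer $(P_\ell)$ satisfies:*

1. *$P_\ell=0$ for $\ell<c/(1-d)$.*
2. *For every $A\ge1$, at most $CA^4$ lengths $\ell\le A/(1-d)$ have $P_\ell>0$.*
3. *$\sum_{j\ge\ell}P_j\le C\sqrt{1+(1-d)\ell}\;e^{-\mathcal R^*\ell}$ for all $\ell$.*
4. *$\mathrm H(P)\le C$.*

*Proof.* Existence follows from Lemmas 1–3, and Parts 1–3 from Lemmas 5 and 6. List the support in increasing order, and let $i(T)$ be the rank of $T$. By Lemma 6, $i(T)\le C(1+T)^4$. Comparison with the law $6/(\pi i)^2$ gives $\mathrm H(P)\le\ln(\pi^2/6)+2\,\mathbb E\ln i(T)\le C$. ∎

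In particular, all but $\varepsilon$ of the mass of a maximizer lies on $O(\ln^4(1/\varepsilon))$ run lengths, however close $d$ is to $1$.

## IV. The High-Deletion Limit

### A. Convergence and multimodality

**Lemma 7 (Long-run expansion).** *Let $P$ maximize $J_0$, and let $\lambda=\lambda_0$. There are a real $c_*$ and a nonnegative integer variable $\Xi$ with an exponential moment such that, with $K_t=N_t+\Xi$ (an independent sum),*

$$\frac{\varphi(t)}{1+D}=\mathbb Eg(K_t)-\lambda t-\frac12\ln t+c_*+O(1/t)\qquad(t\to\infty).\tag{9}$$

*Proof.* Use the second form in (4). Conditioning $N_t$ to be positive changes its entropy and the expectations of $g$ by $O(e^{-t/2})$. Up to this error, the entropies in $F_1$ and $F_2$ are at least $\mathrm H(N_t)=\frac12\ln(2\pi et)+O(1/t)$. The variance bound in (1) gives a matching upper bound on their averages. Let $\Xi$ equal $N_R$ with probability $1/(1+D)$ and $K_{Z,R+R'}$ otherwise. It has an exponential moment by Lemma 5. ∎

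**Theorem 2 (Limit constellations).** *As $d\to1$, $\max_P\mathcal R_{\rm DM}(P,d)/(1-d)\to\lambda_0$. Every sequence of maximizers with $d\to1$, viewed as laws of durations, has a subsequence that converges weakly to a maximizer of $J_0$. Every maximizer of $J_0$ has locally finite support, bounded away from zero, with at least two points.*

*Moreover, there are $c>0$ and $d_0<1$ such that for $d\ge d_0$ every maximizer of $\mathcal R_{\rm DM}(\cdot,d)$ gives mass at least $c$ to each of two lengths at distance at least $c/(1-d)$, and mass zero to some length between them.*

*Proof.* By Lemma 5, a subsequence converges weakly, together with its means, to a law $P$ on $[4\delta,\infty)$. Along it, $\lambda_\tau\to J_0(P)$ by Lemma 3. Rounding an arbitrary law on $(0,\infty)$ with finite mean up to $\mathbb T_\tau$ shows that $\liminf\lambda_\tau\ge\lambda_0$. Hence $P$ is a maximizer and $\lambda_\tau\to\lambda_0$. Lemmas 5 and 6 describe the support of any maximizer of $J_0$.

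Suppose a maximizer were a point mass at $a$. By (3), $\hat q(x)$ is finite when $D\,\mathbb Ex^{N_T}=e^{a(x-2)}<1$. So for each $1<x<2$ the sequence $g(k)-k\ln x$ is bounded below. Now (9) and $\varphi\le0$ force $\lambda_0\ge\ln2$. On the other hand, (1), (3), and (5) give $J_0(P)<\mathrm H(K)/\mathbb EK\le\ln2$, a contradiction.

If the last assertion failed, it would fail along a sequence with $c\to0$ and $d\to1$. Pass to a convergent subsequence and take small disjoint neighbourhoods of two atoms of the limit. Each has mass bounded below and, by Lemma 6, boundedly many support points. Each therefore contains a length whose mass is bounded below. Order $1/\tau$ lengths lie between these two, and only boundedly many are used. This is a contradiction. ∎

### B. A critical renewal sequence

Let $P$ be a maximizer of $J_0$ with infinite support $a_1<a_2<\cdots$. For the rest of this section constants may depend on $P$, and $k$ is read as $\max(k,1)$ in power bounds. Put $\sigma=e^{\lambda_0}>1$ and

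$$u_j=DP(\{a_j\})e^{(\sigma-1)a_j},\qquad f_k=D\sigma^k\,\mathbb E\beta_T(k)=\sum_ju_j\beta_{\sigma a_j}(k),\qquad v=\sum_{i\ge0}f^{*i}.$$

By (3), $v_k=D\sigma^kq_k/(1-D^2)$ for $k\ge1$. The sequence $f$ is built from the *dilated* points $\sigma a_j$, whereas $\varphi$ must vanish at the denser points $a_j$. This mismatch will exclude regular spacing.

Let $v_k^\circ=\gamma\binom{2k}k4^{-k}=\gamma(\pi k)^{-1/2}(1+O(1/k))$. Put $y_k=\ln(v_k/v_k^\circ)$ and $\bar y(t)=\mathbb Ey_{K_t}$. By (9), the constant $\gamma>0$ can be chosen so that $\bar y(t)=-\varphi(t)/(1+D)+O(1/t)$. Thus

$$\bar y(t)\ge-C/t\quad(t\ge1),\qquad|\bar y(a_j)|\le C/a_j.\tag{10}$$

**Lemma 8 (Criticality).** *The sequence $f$ is a probability law.*

*Proof.* The sequence $v$ is a positive mixture of Poisson laws. So $k!\,v_k$ is a moment sequence and is log-convex, which gives

$$y_{k+1}-2y_k+y_{k-1}\ge-C/k.\tag{11}$$

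Hence $y_k+Ck\ln k$ is convex. Interpolate $y$ linearly. Jensen's inequality, together with $\mathbb E[K_t\ln(K_t/\mathbb EK_t)]\le\operatorname{Var}K_t/\mathbb EK_t\le C$, gives

$$y(a_j+\mathbb E\Xi)\le\bar y(a_j)+C\le C.\tag{12}$$

The renewal sequence $v_k/v_0$ is supermultiplicative, so Fekete's lemma and (12) give $v_k\le v_0$ for all $k$. Hence $\sum f_k\le1$.

By (10) and Jensen's inequality, $\mathbb Ev_{K_t}\ge ct^{-1/2}$ for $t\ge1$. Integrating over $t$ gives $\sum v_k=\infty$. Hence $\sum f_k=1$. ∎

The next two lemmas assume that, for some constants $c_1,c_2>0$,

$$c_1\le\sqrt{a_{j+1}}-\sqrt{a_j}\le c_2\qquad\text{for all }j.\tag{13}$$

We use repeatedly that, for fixed $M$ and large $t$, $\Pr[K_t=k]\ge c_Mt^{-1/2}$ when $|k-t|\le M\sqrt t$. The event $K_t\notin[t/2,2t]$ contributes exponentially little to every expectation below.

**Lemma 9 (Flatness).** *Under (13), $|y_k|\le Ck^{-1/40}$.*

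*Proof.* *Step 1: boundedness.* By (11)–(13), $y\le C$ everywhere. Then (10) gives $\mathbb E|y_{K_t}|\le C$. So every interval of length $\sqrt k$ near $k$ contains a point where $|y|\le C$. Choose two such points on each side of $k$, at mutual distances of order $\sqrt k$. Comparing slopes by means of (11) gives

$$|y_{k+1}-y_k|\le Ck^{-1/2},\qquad|y_k|\le C.\tag{14}$$

*Step 2: smoothness of $f^{*n}$.* By (14), $1-\hat f(e^{-1/x})=1/\hat v(e^{-1/x})$ is of exact order $x^{-1/2}$ for $x\ge1$. Hence $\sum_{k>x}f_k\le Cx^{-1/2}$. The indices outside $[x/M,Mx]$ then contribute at most $C(Mx)^{-1/2}$ to $1-\hat f(e^{-1/x})$. For a large fixed $M$, this interval therefore has $f$-mass at least $cx^{-1/2}$.

Now $1-|\hat f(e^{i\xi})|^2\ge2f_0\sum_kf_k(1-\cos k\xi)$ and $f_0,f_1>0$. Taking $Mx=1/|\xi|$ for small $\xi$ gives $|\hat f(e^{i\xi})|\le\exp(-c|\xi|^{1/2})$ on $[-\pi,\pi]$. For $p=f^{*n}$, Fourier inversion and $1-\hat f^n\le n(1-\hat f)$ yield

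$$\sup_i|p_{i+1}-p_i|\le Cn^{-4},\qquad\sum_{i>L}p_i\le CnL^{-1/2}.$$

*Step 3: a lower bound.* Take $n=\lceil k^{0.4}\rceil$ and $L=k^{0.9}$. Since $v\ge p*v$ and $v^\circ$ is decreasing, Jensen's inequality gives

$$y_k\ge\sum_{i\le L}p_iy_{k-i}-Ck^{-0.05}.$$

The sequence $p_i\mathbf 1\{i\le L\}$ has total variation $O(Ln^{-4})$. Adding an independent copy of $K_k-k$ to the index of $y$ therefore changes the sum by $O(\sqrt k\,Ln^{-4})=O(k^{-0.2})$; here $y$ is extended by zero to negative indices.

By the local limit theorem, the laws of $K_k-k$ and $K_{k-i}-(k-i)$ are within $O(k^{-0.1})$ in total variation for $i\le L$. The sum is thus $\sum_{i\le L}p_i\bar y(k-i)+O(k^{-0.1})$. By (10), $y_k\ge-Ck^{-0.05}$.

*Step 4: an upper bound.* At $t=a_j$, Step 3 and (10) give $\mathbb E|y_{K_t}|\le Ct^{-0.05}$. By (14), $|y|\ge|y_k|/2$ at $c|y_k|\sqrt k$ or more indices around $k$. Taking the $a_j$ nearest to $k$ gives $y_k^2\le Ck^{-0.05}$. ∎

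Let $\alpha_k=kf_k$, $\mathcal A_k=\sum_{i\le k}\alpha_i$, $\tilde v=v-v^\circ$, and $\varrho_k=k\tilde v_k$.

**Lemma 10 (Local equation).** *Under (13), $|\varrho_k|\le C$ and $\alpha_k\le Ck^{-1/2}$. As $k\to\infty$, uniformly in integers $0\le l\le\sqrt k$,*

$$\varrho_{k+l}-\varrho_k=\gamma^2(\mathcal A_{k+l}-\mathcal A_k)-\frac{\gamma l}{2\sqrt{\pi k}}+o(1).\tag{15}$$

*Moreover, $\mathbb E\varrho_{K_t}\ge-o(1)$ as $t\to\infty$, and $\mathbb E\varrho_{K_t}\to0$ along $t=a_j$.*

*Proof.* *Step 1: preliminary bounds.* Differentiate $\hat v=1/(1-\hat f)$ and use $(v^\circ*v^\circ)_k=\gamma^2$. This gives

$$kv_k=(\alpha*v*v)_k=\gamma^2\mathcal A_k+2(v^\circ*\alpha*\tilde v)_k+(\alpha*\tilde v*\tilde v)_k.\tag{16}$$

Since $v*v\ge c$, we have $\mathcal A_k\le C\sqrt k$. For any $a$, the bound $\beta_a(k)\le C\beta_a(i)$ holds throughout $[k-\sqrt k,k]$ or throughout $[k,k+\sqrt k]$. Hence

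$$\alpha_k\le Ck^{-1/2}\sum_{|i-k|\le\sqrt k}\alpha_i.\tag{17}$$

If $\alpha_k\le Ck^{-\epsilon}$ with $0\le\epsilon\le1/2$, then splitting at $k-i=k^{1/2+\epsilon}/2$ gives

$$\sum_{i\le k}\alpha_i(k-i+1)^{-s}\le Ck^{1/2-s(1/2+\epsilon)}\qquad(0<s<1).\tag{18}$$

Let $\mathsf H(\epsilon)$ be the statement that $|y_k|+\alpha_k=O(k^{-\epsilon})$. By (17), $\alpha$ is bounded, and by Lemma 9, $(v*v)_k=\gamma^2+O(k^{-1/40})$. So (16) and (18) give $\gamma^2\mathcal A_k=\gamma\sqrt{k/\pi}+O(k^{1/2-1/80})$. With (17), this proves $\mathsf H(1/80)$.

*Step 2: errors under $\mathsf H(\epsilon)$.* Let $0<\epsilon<1/2$. Then $\tilde v_k=O(k^{-1/2-\epsilon})$ and $(\tilde v*\tilde v)_k=O(k^{-2\epsilon})$. By (18),

$$(\alpha*\tilde v)_k=O(k^{1/4-\epsilon-\epsilon^2}),\qquad(\alpha*\tilde v*\tilde v)_k=O(k^{1/2-\epsilon-2\epsilon^2}).$$

The difference between $v^\circ$ and its shift by $l\le\sqrt k$ has $\ell^1$ norm $O(k^{1/4})$, and its entries at indices above $k/2$ are $O(1/k)$. Taking differences in (16) therefore proves (15) with error $O(k^{1/2-\epsilon-\epsilon^2})$. Also, $\varrho_k=kv_k^\circ(e^{y_k}-1)$ gives

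$$\mathbb E\varrho_{K_t}=\gamma\sqrt{t/\pi}\;\bar y(t)+O(t^{1/2-2\epsilon}).\tag{19}$$

*Step 3: improving the exponent.* Put $\epsilon'=\min(1/2,\epsilon+\epsilon^2)$. Let $t=a_j$ and $t'=a_{j+1}$, and realize $K_{t'}$ as $K_t$ plus an independent $N_{t'-t}$. Sum the estimate of Step 2 from $K_t$ to $K_{t'}$ and take expectations. By (10) and (19),

$$\sum_i\alpha_i\Pr[K_t<i\le K_{t'}]\le Ct^{1/2-\epsilon'}.$$

By (13), the probability is at least $c_M$ for $|i-t|\le M\sqrt t$ and large $t$. Hence (17) gives $\alpha_k\le Ck^{-\epsilon'}$.

Step 2 now gives $|\varrho_{k'}-\varrho_k|\le Ck^{1/2-\epsilon'}(1+|k'-k|/\sqrt k)$ for $k/4\le k'\le4k$. Average over $k'=K_t$, where $t$ is the support point nearest to $k$. By (10) and (19), $|\varrho_k|\le Ck^{1/2-\epsilon'}$. Thus $\mathsf H(\epsilon')$ holds.

Finitely many iterations reach $\mathsf H(1/2)$, which gives the two bounds. The remaining assertions follow from Step 2 with $\epsilon=0.49$ and from (10). ∎

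### C. The spacing theorem

For lengths $\ell<\ell'$, the normalized gap of [11] is $2\sqrt{\bar d/d}\,(\sqrt{\ell'}-\sqrt\ell)$. If their durations tend to $a$ and $a'$ as $d\to1$, it tends to $2(\sqrt{a'}-\sqrt a)$.

**Theorem 3 (No asymptotically regular spacing).** *Let $P$ maximize $J_0$. Either $P$ has finitely many atoms, or both of the following hold.*

1. *$\mathbb E[e^{-T}]\;\mathbb E\big[e^{(e^{\lambda_0}-1)T}\big]=1$.*
2. *The normalized gaps $2(\sqrt{a_{j+1}}-\sqrt{a_j})$ have lower limit $0$ or upper limit $\infty$.*

*Proof.* Let the support be infinite. Part 1 is Lemma 8. Suppose that Part 2 fails, so that (13) holds.

*Step 1: local limits.* Let $t_n\to\infty$, and use the coordinate $x=(k-t_n)/\sqrt{t_n}$. Along a subsequence, the sets $\{\sigma a_j\}$ and $\{a_j\}$ converge locally to sets $S$ and $S'$. Their gaps lie between fixed positive constants.

Lemma 10 gives $u_j\le C/a_j$. We may therefore assume that the weights $t_nu_j$ converge to weights $c_s\in[0,C]$, $s\in S$. With $G$ the standard normal density, the local limit theorem and Poisson tail bounds give $\sqrt{t_n}\,\alpha_k\to\sum_sc_sG(x-s)$.

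By (15), we may also assume that $\varrho$ converges locally uniformly to a bounded Lipschitz function. Let $W$ be the convolution of this function with $G$. By Lemma 10,

$$W\ge0,\qquad W=0\text{ on }S',\qquad W'=G*G*\nu,\qquad\nu=\gamma^2\sum_{s\in S}c_s\delta_s-\frac{\gamma}{2\sqrt\pi}\,dx.$$

*Step 2: sign changes.* No measure $\nu$ of this form is zero. Gaussian convolution is injective and produces real-analytic functions, so $G*G*\nu$ vanishes on no interval. The family of measures with the given bounds on gaps and weights is translation invariant and compact under local convergence. So there is a constant $\eta_1>0$, independent of the sequence $t_n$, such that in every gap of $S'$ the function $W'$ takes a value above $\eta_1$ and later a value below $-\eta_1$.

Restrict $\nu$ to $[-X,X]$. This changes $W'$ by less than $\eta_1$ on $[-X+X_0,X-X_0]$, for a fixed $X_0$. The restricted measure has at most $2|S\cap[-X,X]|$ sign changes. Convolution with a Gaussian density does not increase the number of sign changes [16]. Hence

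$$|S'\cap[-X,X]|\le|S\cap[-X,X]|+C_2,\tag{20}$$

where $C_2$ depends neither on $X$ nor on the sequence $t_n$.

*Step 3: counting.* Let $\Delta(t)=\#\{j:a_j\le t\}-\#\{j:\sigma a_j\le t\}$. Since $\sigma>1$, (13) gives $\Delta(t)\ge c_3\sqrt t$ for large $t$ and some $c_3>0$. Fix $X$. Then $\Delta$ increases by at least $c_3X/2$ across infinitely many of the intervals $[(iX)^2,((i+1)X)^2]$.

Take their midpoints as the $t_n$. The rescaled intervals converge to $[-X,X]$, so

$$|S'\cap[-X,X]|\ge|S\cap[-X,X]|+c_3X/2-2.$$

For large $X$ this contradicts (20). ∎

## V. Constellations under Optimal Decoding

Let $\tau>0$. Let $I_n(P)=\mathrm I(T_1,\dots,T_n;Y)$, where $Y$ is the output of $n$ independent runs with a fixed first symbol. This sequence is subadditive, and the information rate of the renewal input is $\mathcal I(P,d)=\lim\tau I_n(P)/(nm)$. Revealing the output length of each block of $n$ runs and using (1) gives

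$$0\le\frac{I_n(P)}n-\frac m\tau\,\mathcal I(P,d)\le\frac{\ln(e(1+nm))}n.\tag{21}$$

The next proof matches moments, as Wu and Verdú [17] did for the Gaussian channel. Because the alignment of input and output is unknown, we match them one run at a time.

**Theorem 4 (Small constellations suffice).** *For $1/2\le d<1$, $0<\varepsilon\le1/2$, and every run-length law $P$ with finite mean, there is a law $P'$ on at most $C\ln^3(1/\varepsilon)$ run lengths with $\mathcal I(P',d)\ge\mathcal I(P,d)-\varepsilon$. The constant $C$ is absolute.*

*Proof.* We may assume that $\varepsilon$ is small. We may also assume $\varepsilon\le\tau$, since $\mathcal I(P,d)\le\tau$. Let $\lambda'=\mathcal I(P,d)/\tau$. If $\lambda'\le\lambda_*$, the two-point law of Lemma 2 suffices, because $\mathcal I\ge\mathcal R_{\rm DM}$ for finite-support laws [6]. Otherwise $\lambda_*m\le I_1(P)\le\ln(e(1+m))$, so $m\le C$. Put $L=\ln(1/\varepsilon)$, $n=\lceil\varepsilon^{-2}\rceil$, and $A=C_1L$.

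*Step 1: removing long runs.* Replace each run of duration above $A$ by a single bit. Call the resulting law $P_1$ and its mean $m_1$, and use the same deletions on all other runs.

The two outputs determine each other given a list that records, for each replaced run, its symbol, its position in the old output, and its old and new survivor counts. The position is independent of that run and has mean at most $Cn$. Encoding each integer $x$ with $O(\ln(2+x))$ bits bounds the entropy of the list by

$$C+Cn\,\mathbb E[L+\ln T;\,T>A]\le C+n\lambda_*(m-m_1),$$

provided $C_1$ is large. By (21), $I_n(P_1)\ge n\lambda'm_1-C$.

*Step 2: dependence on one run.* Choose $k_0=O(L)$ with $\Pr[N_t>k_0]\le\varepsilon^{20}$ for $t\le A$. Fix the durations of all runs but one, each at most $A$, and let the remaining run have duration $t$. Put

$$p_y(t)=\sum_{k\le k_0}\beta_t(k)\Pr[Y=y\mid\text{that run has }k\text{ survivors}].$$

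Outputs have length $O(\varepsilon^{-3}L)$. By continuity of entropy on a finite alphabet, the output entropy differs from $E(t)=-\sum_yp_y(t)\ln p_y(t)$ by $O(\varepsilon^{10})$.

Let $4k_0\tau\le t_1\le A$, and consider the rectangle $t_1/2\le\operatorname{Re}t\le3t_1$, $|\operatorname{Im}t|\le t_1/(8k_0)$. There each factor $t-j\tau$ in (2) has argument at most $1/(2k_0)$ in absolute value. So every $e^tp_y(t)$ that is not identically zero has argument at most $1/2$ in absolute value, and its modulus is within a constant factor of its value at $\operatorname{Re}t$. Also $\sum_yp_y(\operatorname{Re}t)\le2$.

Hence $E$ is holomorphic and $O(\varepsilon^{-4})$ on the rectangle. By Bernstein's theorem, a function bounded by $M$ on the ellipse with parameter $\rho>1$ around an interval is approximated on that interval, in degree $s$, to within $2M\rho^{-s}/(\rho-1)$ [18, Thm. 8.2]. Here we may take $\rho=1+c/k_0$. So on $[t_1,2t_1]$ the function $E$ is within $\varepsilon^{10}$ of a polynomial of degree $s=O(L^2)$. The degree does not depend on the other runs.

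*Step 3: matching.* Keep $P_1$ unchanged below $4k_0\tau$, and split $[4k_0\tau,A]$ into $O(L)$ dyadic intervals. On each interval, Carathéodory's theorem replaces $P_1$ by a measure on $O(L^2)$ of its support points with the same integrals of $1,t,\dots,t^s$ and of $\beta_t(0),\dots,\beta_t(k_0)$. The resulting law $P'$ has $O(L^3)$ atoms and mean $m_1$.

Changing the laws of the runs one at a time changes $\mathrm H(Y\mid T_1,\dots,T_n)$ by $O(n\varepsilon^{10})$ in total, by Step 2. The two output laws are within $n\varepsilon^{20}$ in total variation, so their entropies differ by $O(\varepsilon^{10})$. Hence $I_n(P')\ge n\lambda'm_1-C$. Since $m_1\ge\tau$, (21) gives

$$\mathcal I(P',d)\ge\mathcal I(P,d)-CL\varepsilon^2\ge\mathcal I(P,d)-\varepsilon.\qquad∎$$

## VI. Discussion and Open Problems

### A. Finiteness

The question in [11] about finitely many active lengths is answered only in part. Theorem 1 gives a bound independent of $d$ in each window of durations. Theorem 3 gives finiteness of a whole limit constellation unless the identity in its Part 1 holds. We expect limit constellations to be finite, but we have not excluded that identity. Theorem 3 is consistent with the gaps reported in [11], which involve only the first few clusters.

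### B. Other functionals

Lemma 6 works because the weights $w_k$ have no zeros in a region that does not depend on $k$. For the true information rate, the argument of Section V gives only a zero-free region that shrinks as the survivor count grows. This proves that small constellations are nearly optimal among run-length inputs, but not that exact maximizers are constellations. That question remains open, as does the analogue of Theorem 1 for the VTR functional.

## VII. Conclusion

The clusters observed numerically in [11] reflect a property of the Drinea–Mitzenmacher functional. Uniformly in $d\ge1/2$, its maximizers avoid short runs, have geometric tails, and use boundedly many lengths in each window on the scale $1/(1-d)$. Their limits as $d\to1$ are discrete laws, and none of these is an infinite constellation with regular normalized spacing. Under optimal decoding, polylogarithmically many run lengths suffice to approach the rate of any run-length law with finite mean.
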